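# Neural Fitting from a Random Start: Limits to Anti-Hebbian Robustness for Log-Concave Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonlinear anti-Hebbian neuron can keep the correct fit stable under outliers that defeat Total Least Squares (TLS). We show that, for the averaged learning equation with a random start, this advantage vanishes as the dimension grows. The data are a log-concave signal of unit covariance in an $m$-dimensional hyperplane, plus independent noise of variance $v$ and bounded fourth moment along its normal. TLS is then correct for $v<1$. For every fixed robust nonlinearity and every fixed $v>1$, the fitted hyperplane becomes perpendicular to the true one, except with probability exponentially small in $m$. Failure sets in as soon as $(v-1)\sqrt m$ is large, and a construction shows that this order is optimal for every nonlinear robust rule. For sigmoids and independent symmetric signal components, the order is $1/m$. In that case, for $v>1+1/(2m)$, a single open set of initial weights defeats all sigmoids. The line fitting example of Oja and Wang attains this bound at $m=1$.

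## 1 Introduction

Fitting a hyperplane in the TLS sense amounts to Minor Component Analysis (MCA), which a linear anti-Hebbian neuron can perform (Xu et al, 1992). Oja and Wang (1996) studied the same neuron with a nonlinear learning function. For independent inputs they gave a stability condition for the true normal, and this condition does not deteriorate with the dimension. In their line fitting example, the wrong axis becomes stable only when the noise variance is $3/2$ times the value at which TLS fails. We ask how far this gain can be improved by the choice of nonlinearity, and how much of it survives in higher dimensions.

The absolute value criterion has since been studied as Dual Principal Component Pursuit and in robust subspace recovery. Convergence is known from suitable initial angles (Zhu et al, 2018; Maunu et al, 2019), and from random starts when the data are well spread (Giampouras et al, 2022). For iterative reweighting, it is known from any start under deterministic conditions on the data (Lerman et al, 2025).

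Negative results include particular outlier configurations (Lerman and Zhang, 2014) and conditional worst-case hardness (Hardt and Moitra, 2013). The closest dynamical results concern other learning problems with a Gaussian background. Hebbian independent component analysis can be trapped near its initial state (Rattray and Basalyga, 2002), and an anisotropic covariance can mislead a spherical gradient flow (Mousavi-Hosseini et al, 2023). We know of no earlier bound on the basin of the true normal that covers all robust nonlinearities and all log-concave signals of unit covariance.

Most projections of high-dimensional data are nearly Gaussian (Diaconis and Freedman, 1984), so one expects a nonlinear neuron to behave linearly at first. This says nothing about its limit, because learning may lead the weights to the exceptional, non-Gaussian directions. We control the trajectories for all time by a volume argument. It combines the density method of Rantzer (2001) with the thin-shell theorem of Klartag and Lehec (2025).

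Section 2 defines the learning rule and the data model. Section 3 states the bounds and the matching construction, and Section 4 applies them to two outlier models. The proofs are in the Appendix.

## 2 Nonlinear MCA and the outlier model

Let the input be $\mathbf x=(x_0,\mathbf s)$, where the *signal* $\mathbf s=(x_1,\dots,x_m)$ lies in the true hyperplane and the *noise* $x_0$ lies along its normal $\mathbf e_0$. We assume throughout that they are independent and have zero means, that $\mathbf s$ has a log-concave density, and that $E\{\|\mathbf s\|^2\}=m$. The noise, which contains the outliers, may have any distribution with a finite fourth moment. Put

$$v=E\{x_0^2\},\qquad \mu^2=E\{x_0^4\}/v,\qquad \varepsilon=1-1/v. \tag{1}$$

The number $\mu\ge\sqrt v$ is an effective outlier distance. We call the signal *white* if its covariance is $\mathbf I$. For a white signal, the TLS solution is $\pm\mathbf e_0$ when $v<1$ and is orthogonal to $\mathbf e_0$ when $v>1$.

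The Robust MCA rule of (Oja and Wang, 1996) is

$$\mathbf w_{k+1}=\mathbf w_k-\gamma_k[g(y_k)\mathbf x_k-(g(y_k)y_k+1-\mathbf w_k^T\mathbf w_k)\mathbf w_k],\qquad y_k=\mathbf w_k^T\mathbf x_k. \tag{2}$$

As in that paper, we analyze the associated differential equation. It leaves the unit sphere invariant, and there it reads

$$d\mathbf z/dt=-E\{g(y)\mathbf x\}+\lambda\mathbf z,\qquad y=\mathbf z^T\mathbf x,\qquad \lambda=E\{yg(y)\}. \tag{3}$$

This is the gradient flow of $J(\mathbf z)=E\{f(y)\}$, where $f'=g$ and $f(0)=0$. Write $\mathbf z=(z_0,\mathbf u)$. The fit is correct if $z_0=\pm1$ and perpendicular to the true hyperplane if $z_0=0$. A *random start* is drawn from the uniform probability measure $\sigma$ on the unit sphere.

We call $g$ *robust* if it is odd and not identically zero, has a bounded continuous derivative, and the weight $g(y)/y$ is nonnegative and nonincreasing for $y>0$. This includes redescending functions such as those of Cauchy and Tukey. Define

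$$N=\int_0^1\sup_{y\ge a}|g'(y)|\,da,\qquad D=\int_0^1yg(y)\,dy,\qquad L=N/D\ge 2. \tag{4}$$

A robust $g$ is a *sigmoid* if $g'$ is nonincreasing on $[0,\infty)$. Then $g'\ge0$, $N=g(1)$ and $D\ge g(1)/3$, so $L\le3$. The failure bounds below therefore hold for $\tanh(\beta y)$ uniformly in the steepness $\beta$.

The letters $c,C$ denote positive constants whose values may change from line to line.

## 3 Asymptotic limits of the learning rule

The main result needs neither independence nor symmetry of the signal components.

**Theorem 1.** Assume that $g$ is robust, that the covariance of $\mathbf s$ has its eigenvalues in $[1/K,K]$, and that $v>1$. Then, from a random start, the solution of (3) satisfies $z_0(t)\to0$ exponentially fast with probability at least

$$1-C\exp\Big(-\frac{c\,m\,\varepsilon^2}{L^2\mu^2}\Big). \tag{5}$$

The constants depend only on $K$.

Starting from the TLS solution does not help, since it lies on the invariant set $z_0=0$.

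For white signals and bounded $L$ and $\mu$, Theorem 1 limits the gain over TLS to a factor $1+O(m^{-1/2})$ in the noise variance. Every nonlinear robust rule attains a gain of this order on some signal.

**Theorem 2.** Assume that $g$ is robust and not linear. Let $x_0=\sqrt{vV_0}\,G$, where $G$ is standard normal and $V_0\ge0$ is independent of $G$, bounded, nonconstant and of mean one. Then, with constants depending only on $g$ and the law of $V_0$:

(a) For all large $m$ there is a symmetric white log-concave signal such that, for $1\le v\le1+c/\sqrt m$, the solution of (3) converges to $\pm\mathbf e_0$ from almost every start.

(b) For the white Gaussian signal and $1\le v\le2$, the solution converges to $\pm\mathbf e_0$ whenever $z_0(0)^2>C(v-1)$.

The signal in (a) has dependent components. Under the independence hypothesis of Oja and Wang, together with symmetry, the gain of a sigmoid is smaller. It cannot be increased by annealing the sigmoid or adapting it to the current weights.

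**Theorem 3.** Assume that $x_1,\dots,x_m$ are independent, symmetric and of unit variance, and that

$$v>1+\frac1{2m}. \tag{6}$$

Then there are a nonempty open subset $\Omega$ of the sphere and a number $\alpha>0$, depending only on $m,v,\mu$, with the following property. Let $g$ be any sigmoid, possibly varying measurably with time, with $g'(0)$ bounded on bounded time intervals. Every solution of (3) that starts in $\Omega$ stays in $\Omega$ and satisfies

$$|z_0(t)|\le\tfrac12\exp\Big(-\alpha\int_0^t\lambda\,dt'\Big). \tag{7}$$

Moreover, with universal constants,

$$\sigma(\Omega)\ge1-C\exp(-c\,m\,\varepsilon/\mu^2). \tag{8}$$

For a fixed sigmoid, $\lambda$ has a positive minimum on the sphere, so (7) gives exponential convergence. Theorem 2(b) and the cap estimate (10) below show that the order $m\varepsilon$ in (8) is optimal as $v\to1$.

The trapping statement also applies to both algorithms of (Oja and Wang, 1996) at any initial norm. Their differential equations have the form $d\mathbf z/dt=-E\{g(y)\mathbf x\}+(\text{scalar})\,\mathbf z$. As long as the solution exists, its direction therefore obeys (3) with the time-varying sigmoid $g(\|\mathbf z\|y)/\|\mathbf z\|$.

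## 4 Two examples: robust hyperplane fitting

### 4.1 The model of Oja and Wang

Let the signal be uniform on $[-1,1]^m$. Let the noise be uniform on $[-0.5,0.5]$ with probability $0.8$, and uniform on $r\le|x_0|\le r+0.1$ otherwise. The original model is the case $m=1$. After scaling the signal to unit variance,

$$v=0.202+0.06r+0.6r^2. \tag{9}$$

TLS fails for $r>1.1043$. By the criterion of Oja and Wang, the hard limiter keeps the true normal stable up to $r=1.6167$ in every dimension. Table 1 shows where condition (6) begins to hold.

Table 1: *Outlier distance above which one open set of initial weights defeats every sigmoid.*

| $m$ | 1 | 2 | 10 | 100 | $\to\infty$ |
|---|---|---|---|---|---|
| $r$ | 1.4217 | 1.2726 | 1.1399 | 1.1079 | 1.1043 |

The first entry is the distance at which Oja and Wang found the wrong axis to become stable. Indeed, let $m=1$, let $x_1$ be uniform with unit variance, and let $g(y)=\tanh(\beta y)$. The growth rate of $z_0$ at $z_0=0$ is $E\{x_1g(x_1)\}-vE\{g'(x_1)\}$, which tends to $(3/2-v)/\sqrt3$ as $\beta\to\infty$. For $v<3/2$ and large $\beta$, the wrong axis therefore repels.

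Thus (6) is sharp for $m=1$. No other sigmoid and no other symmetric log-concave signal improves on their factor $3/2$.

### 4.2 A small fraction of outliers

The failure can occur even when the criterion itself identifies the correct fit.

**Theorem 4.** Assume that the signal is white and that $g(y)=\tanh(\beta y)$ with $\beta\ge1$. Let $x_0=\pm\sqrt{2/p}$ with probability $p/2$ each, and $x_0=0$ otherwise. If $p$ is below a universal constant, then $\pm\mathbf e_0$ are the only global minimizers of $J$ on the sphere. The probability that (3) converges to them from a random start lies between $ce^{-Cpm}$ and $Ce^{-cpm}$, with universal constants.

An outlier fraction of order $1/m$ thus suffices to make failure likely.

## 5 Conclusion

In the model studied here, local stability of the correct fit is independent of the dimension, but its basin of attraction becomes exponentially small once $v>1$. For white log-concave signals, a fixed nonlinear robust rule and a bounded effective outlier distance, the largest gain over TLS from a random start is of order $m^{-1/2}$. For sigmoids and independent symmetric components it is of order $m^{-1}$.

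These results concern the averaged equation. They do not cover finite samples, finite learning rates, or other fitting methods. The constant in (6) has been shown to be optimal only for $m=1$.

## 6 Appendix

We use the following known facts.

**(F1)** Marginals of log-concave functions are log-concave (Prékopa). Convolution preserves symmetric unimodality (Wintner). A symmetric unimodal variable has the law of $AU$, where $A\ge0$ is independent of $U$, which is uniform on $[-1,1]$ (Khintchine). See (Dharmadhikari and Joag-Dev, 1988).

**(F2)** A log-concave density on $\mathbb R$ or $\mathbb R^2$ with zero mean and unit covariance is at most $Ce^{-c\|x\|}$. On $\mathbb R$ it is at least $c$ on $[-1/4,1/4]$. The constants are universal (Kim and Samworth, 2016; Theorem 5 of the arXiv version).

**(F3)** A log-concave vector $\mathbf Y$ in $\mathbb R^m$ with zero mean and unit covariance satisfies $\mathrm{Var}\,\|\mathbf Y\|^2\le Cm$, with $C$ universal (Klartag and Lehec, 2025, Theorem 1.1).

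The bound (F3) extends to every log-concave $\mathbf Y$, possibly degenerate, with $E\{\mathbf Y\mathbf Y^T\}\preceq C'\mathbf I$, the constant then depending on $C'$. Centering changes $\|\mathbf Y\|^2$ by a term of bounded variance. Adding an independent centered Gaussian vector then makes the covariance $C'\mathbf I$. Conditioning on $\mathbf Y$ shows that this addition does not decrease the variance of the squared norm.

Since $z_0$ has density proportional to $(1-z_0^2)^{(m-2)/2}$ under $\sigma$, we also have the standard cap estimates

$$ce^{-Cm\rho^2}\le\sigma(|z_0|\ge\rho)\le2e^{-m\rho^2/2},\qquad 0\le\rho\le1/2. \tag{10}$$

Put $S=\mathbf u^T\mathbf s$ and $H(a)=E\{g'(S+a)\}$. If $x_i$ has conditional mean zero given the other inputs, then $E\{x_ig(y-z_ix_i)\}=0$. Equation (3) then gives

$$dz_i/dt=(\lambda-R_i)z_i,\qquad R_i=\int_0^1E\{x_i^2g'(y-\theta z_ix_i)\}\,d\theta, \tag{11}$$

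and $R_i=E\{x_ig(y)\}/z_i$ when $z_i\ne0$. This always applies to $i=0$, for which

$$R_0=\int_0^1E\{x_0^2H(\theta z_0x_0)\}\,d\theta. \tag{12}$$

### 6.1 Proof of Theorem 1

Constants in this subsection depend only on $K$. The following estimates hold in every direction, including the non-Gaussian ones.

**Lemma A1.** Let $1/2\le\|\mathbf u\|\le1$ and $b=1/(32\sqrt K)$. For all real $a$:

(i) $E\{(1+S^2)|g'(S+a)|\}\le CN$;

(ii) $|H(a)-H(0)|\le CN|a|$;

(iii) $|E\{g'(S+a)\|\mathbf s\|^2\}-mH(0)|\le CN(\sqrt m+m|a|)$;

(iv) $E\{(S+a)g(S+a)\}\ge cD$ if $|a|\le b$.

**Proof.** The variance of $S$ lies in $[1/(4K),K]$. By (F2), its density satisfies $\pi(\tau)\le Ce^{-c|\tau|}$ everywhere and $\pi\ge c$ on $[-4b,4b]$. Since $\log\pi$ is concave, $\pi$ is $C$-Lipschitz on $[-3b,3b]$.

For a unit vector $\mathbf e$, the variable $\mathbf e^T\mathbf s$ is a bounded multiple of $S$ plus an uncorrelated remainder of bounded variance. Applying (F2) to the standardized pair, or to $S$ alone if the remainder vanishes, gives

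$$\pi(\tau)E\{(\mathbf e^T\mathbf s)^2\mid S=\tau\}\le Ce^{-c|\tau|}. \tag{13}$$

From (4),

$$\int_{-1}^1|g'|\le2N,\qquad |g'(y)|\le N/\min(|y|,1). \tag{14}$$

Hence $\int|g'(\tau+a)|e^{-c|\tau|}d\tau\le CN$ for all $a$. This proves (i). Together with (13), summed over the coordinates, it also proves (ii) and (iii) for $|a|\ge b$. From now on let $|a|\le b$.

For (ii), write $H(a)-H(0)=\int g'(\tau)[\pi(\tau-a)-\pi(\tau)]\,d\tau$. The bracket is $O(|a|)$ on $[-2b,2b]$. Its $L^1$ norm is at most $2|a|\max\pi$, by unimodality. Now use the first bound of (14) on this interval and the second outside it.

For (iv), the density of $S+a$ is at least $c$ on $[0,b]$, and $yg(y)\ge0$ everywhere. Also $\int_0^byg(y)\,dy\ge b^3D$, because $g(by)\ge bg(y)$ for $y\ge 0$.

For (iii), put $\Delta(\tau)=E\{\|\mathbf s\|^2\mid S=\tau\}-m$. By (F3),

$$\int|\Delta|\pi\le C\sqrt m. \tag{15}$$

We turn this into a pointwise bound near zero. For $|\tau|\le4b$, the conditional law of $\mathbf s$ is log-concave, and by (13) its second moment matrix is at most $C\mathbf I$. The conditional variance of $\|\mathbf s\|^2$ is therefore at most $Cm$. By (F1), the function

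$$Q(\tau,r)=\pi(\tau)\Pr(\|\mathbf s\|^2\le m+r\mid S=\tau)$$

is log-concave in $(\tau,r)$. Chebyshev's inequality gives $Q(\tau,\Delta(\tau)+C\sqrt m)\ge c$ for $|\tau|\le4b$. So $Q\ge c$ also holds at the midpoint of any two such points. Chebyshev's inequality at that midpoint, with $\pi\le C$, yields

$$\Delta(\tau)\le\tfrac12[\Delta(\tau-h)+\Delta(\tau+h)]+C\sqrt m,\qquad \tau\pm h\in[-4b,4b]. \tag{16}$$

Let $|\tau|\le2b$. Averaging (16) over $h\in[0,b]$ and using (15) gives $\Delta(\tau)\le C\sqrt m$. Inequality (16) also gives $\Delta(\tau)\ge2\Delta(\tau+h)-\Delta(\tau+2h)-C\sqrt m$, and the same averaging yields $\Delta(\tau)\ge-C\sqrt m$.

Split the integral $\int g'(\tau+a)\Delta(\tau)\pi(\tau)\,d\tau$ at $|\tau|=2b$. The pointwise bound, (14) and (15) show that it is $O(N\sqrt m)$. This integral equals $E\{g'(S+a)\|\mathbf s\|^2\}-mH(a)$, so (iii) follows from (ii). ∎

By rescaling time, assume $D=1$ and $N=L$. Consider the band

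$$|z_0|\le\delta,\qquad \delta=c_0\varepsilon/(L\mu),$$

where $c_0\le b/2$ will be chosen small. We may assume $m\delta^2\ge1$, since otherwise (5) is trivial for large $C$.

In the band, $\Pr(|z_0x_0|>b)\le1/4$, so (iv) gives $\lambda\ge c$. The bound $|g(y)|\le L(1+|y|)$ gives $\lambda\le CL$.

The divergence of (3) on the sphere is the trace of its Jacobian on the tangent space:

$$\mathrm{div}\,\dot{\mathbf z}=m\lambda-E\{g'(y)(\|\mathbf s\|^2+x_0^2-y^2)\}.$$

Condition on $x_0$ and apply (i) and (iii), using $|x_0^2-y^2|\le3x_0^2+2S^2$. Apply (ii) to (12), using $E\{|x_0|^3\}\le v\mu$. The results are

$$\mathrm{div}\,\dot{\mathbf z}=m\lambda-mH(0)+O\big(L(\sqrt m+m\delta\mu+v)\big),\qquad R_0/v=H(0)+O(L\delta\mu).$$

Since $m\delta^2\ge1$ and $1\le\mu\le1/\delta$, both $\sqrt m$ and $v$ are at most $m\delta\mu$. The unknown term $H(0)$ now cancels in the combination

$$\mathrm{div}\,\dot{\mathbf z}-\frac mv(\lambda-R_0)=m\varepsilon\lambda+O(c_0m\varepsilon)\ge\nu,\qquad \nu=cm\varepsilon, \tag{17}$$

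where the inequality holds for small $c_0$.

By (11), $\lambda-R_0$ is the derivative of $\log|z_0|$. Consider a start with $z_0\neq0$ whose trajectory stays in the band until time $t$. By Liouville's formula and (17), the Jacobian determinant of the time-$t$ map at this start is at least $e^{\nu t}|z_0(t)/z_0(0)|^{m/v}$.

Let $B(t,\rho)$ be the set of such starts with $|z_0(0)|\le\delta/2$ and $|z_0(t)|\ge\rho$. The time-$t$ map is a diffeomorphism, so

$$\sigma(B(t,\rho))\le e^{-\nu t}\Big(\frac{\delta}{2\rho}\Big)^{m/v}\sigma(|z_0|\ge\rho). \tag{18}$$

In the band, $|\lambda-R_0|\le CLv$. A trajectory that starts with $|z_0|\le\delta/2$ and leaves the band must therefore first spend a time at least $c/(Lv)$ in $\delta/2\le|z_0|\le\delta$. Integrate (18) over $t$ with $\rho=\delta/2$. By Fubini's theorem, the starts of these trajectories have measure at most

$$\frac{CLv}{\nu}\,\sigma(|z_0|\ge\delta/2).$$

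The prefactor is bounded, because $Lv/(m\varepsilon)\le c_0^2/(m\delta^2)\le1$. Add the starts with $|z_0|>\delta/2$ and use (10). All starts outside a set of measure $Ce^{-m\delta^2/8}$ then stay in the band forever.

Finally, take $\rho=(\delta/2)e^{-\nu vt/(2m)}$ in (18). The right side is at most $e^{-\nu t/2}$, which is summable over integer $t$. By the Borel–Cantelli lemma, $z_0$ decays exponentially at integer times along almost every trajectory that starts with $|z_0|\le\delta/2$ and stays in the band. The bound on $|\lambda-R_0|$ extends this to all times. ∎

### 6.2 Proof of Theorem 2

We perturb the Gaussian signal so that the weights are drawn to one special axis, from which they escape towards $\mathbf e_0$. Throughout, $1\le v\le2$, $V=vV_0$ and $q_i=z_i^2$.

*The Gaussian signal.* Let $He_j$ be the monic Hermite polynomials and $F(\tau)=E\{f(\sqrt\tau G)\}$. Differentiating the Gaussian density gives

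$$2^jF^{(j)}(\tau)=\tau^{-j}E\{f(\sqrt\tau G)He_{2j}(G)\},\qquad \tau>0. \tag{19}$$

Put $f_j=2^jF^{(j)}(1)$, and note that $f_1=E\{Gg(G)\}>0$. With $\omega(y)=g(y)/y$, integration by parts gives

$$4\tau F''(\tau)=E\{[\omega(\sqrt\tau G)-\omega(\sqrt{3\tau})]\,G^2(G^2-3)\}<0,$$

because $\omega$ is nonincreasing in $|y|$ and not constant. Thus $f_2\neq0$. Also $f_l\ne0$ for some $l\ge3$. Otherwise $f$ would be a polynomial, and the boundedness of $g'$ would make $g$ linear.

For the Gaussian signal, integration by parts shows that $R_i=2E\{F'(1+q_0(V-1))\}$ for $i\ge1$. The rate $R_0$ is the same expectation with an extra factor $V$. Hence

$$R_0-R_i=(v-1)f_1-\Gamma,\qquad \Gamma=-2E\{(V-1)[F'(1+q_0(V-1))-F'(1)]\}. \tag{20}$$

Since $F''<0$, $\Gamma$ is nondecreasing in $q_0$. Since $V_0$ is bounded and nonconstant, $\Gamma\ge cq_0$ for $q_0\le1/2$, and hence, with a smaller $c$, for all $q_0$.

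From (11) and $\lambda=\sum q_iR_i$ we have

$$dq_0/dt=2q_0\sum_{i\ge1}q_i(R_i-R_0). \tag{21}$$

Equations (20) and (21) prove (b).

*The perturbation.* For a square-integrable function $\Theta(x_1,x_2)$ that is even in each variable, define $R_i[\Theta]$ by (11) with the extra factor $\Theta$ in the expectation. Here $x_1,x_2$ are independent standard normal, $y=z_0x_0+z_1x_1+z_2x_2$, and $i=0,1,2$. This quantity is continuous in $(\mathbf z,v)$ and linear in $\Theta$. It satisfies $|R_i[\Theta]|\le C\|\Theta\|_2$, with the Gaussian $L^2$ norm, and it equals $2\,\partial E\{\Theta f(y)\}/\partial q_i$.

Conditioning on $V$ and $y$ and using (19) gives, for $q_1+q_2>0$,

$$E\{He_{2i}(x_1)He_{2j}(x_2)f(y)\}=q_1^iq_2^j\,2^{i+j}E\{F^{(i+j)}(q_0V+q_1+q_2)\}. \tag{22}$$

Choose $\Theta_0=h_0(x_1)He_2(x_2)+k_0(x_1)$, where

$$h_0=-\frac{He_2}{f_2}+\frac{3He_{2l-2}}{f_l},\qquad k_0=\frac{(1-3l)He_4}{2f_2}+\frac{3He_{2l}}{f_l},$$

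and put

$$P=-q_1q_2+\tfrac12(1-3l)q_1^2+3q_1^{l-1}(q_1+q_2).$$

At $v=1$, $q_0=0$ and $q_1+q_2=1$, the last expectation in (22) has equal partial derivatives in $q_0,q_1,q_2$. Therefore, at these points,

$$R_1[\Theta_0]-R_2[\Theta_0]=2(\partial_1-\partial_2)P,\qquad R_0[\Theta_0]-R_1[\Theta_0]=-2\partial_1P.$$

On this segment, $(\partial_1-\partial_2)P=-1+3(l-1)(q_1^{l-2}-q_1)\le-1$. Also $\partial_1P(1,0)=1$. By continuity there is $q_*\in(0,1)$ such that, for $v\le1+q_*$ and all $\Theta$ sufficiently close to $\Theta_0$,

$$R_1[\Theta]-R_2[\Theta]\le-1\ \text{ if }q_0\le q_*,\qquad R_0[\Theta]-R_1[\Theta]\le-1\ \text{ if }q_0,q_2\le q_*. \tag{23}$$

*The signal.* In the Gaussian $L^2$ space, $h_0\perp1$ and $k_0\perp1,x_1^2$. A dense subspace meets a closed subspace of finite codimension densely. We can therefore approximate $h_0,k_0$ as closely as needed by even, smooth, compactly supported functions $h,k$ with the same orthogonality relations.

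Fix a smooth, compactly supported $\chi$ with $E\{\chi'(G)\}=1$. With $d=m-1$, put

$$\zeta=\frac{x_2^2+\dots+x_m^2-d}{\sqrt{2d}},\qquad \eta=\frac{\delta}{\sqrt{2d}},\qquad W=1+\delta h(x_1)[\chi(\zeta)-\bar\chi]+\eta k(x_1),$$

where $\bar\chi$ is the Gaussian mean of $\chi(\zeta)$. Let the signal have density $W$ with respect to the standard Gaussian measure.

Where $\zeta$ lies in the support of $\chi$, its gradient and the operator norm of its Hessian are bounded independently of $m$. So $W-1$, $\nabla W$ and $\nabla^2W$ are $O(\delta)$. For a small $\delta>0$ independent of $m$, the signal density is thus positive and log-concave.

By the orthogonality relations, its mass is one, $(x_2,\dots,x_m)$ is standard normal, and $E\{x_1^2\}=1$. It is even in each coordinate, so the signal is white.

Write $\zeta=\zeta'+He_2(x_2)/\sqrt{2d}$. Under the Gaussian measure, $\zeta'$ is independent of $x_2$ and asymptotically standard normal. Taylor's formula gives

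$$\sqrt{2d}\,E\{\chi(\zeta)-\bar\chi\mid x_2\}=E\{\chi'(\zeta')\}He_2(x_2)+O\big((1+x_2^4)/\sqrt d\big).$$

The pair $(x_1,x_2)$ therefore has relative density $1+\eta\Theta_m$, where $\Theta_m\to h(x_1)He_2(x_2)+k(x_1)$ in $L^2$. Hence (23) holds for $\Theta_m$ when $m$ is large.

*The trajectories.* The signal is invariant under orthogonal transformations of its last $d$ coordinates. We may thus assume $z_3=\dots=z_m=0$, a condition preserved by the flow. Then $R_i=R_i[1]+\eta R_i[\Theta_m]$.

Let $v-1\le\eta/(2f_1)$, a bound of order $m^{-1/2}$. For large $m$, (20) and (23) give:

- $R_1-R_2\le-\eta$ if $q_0\le q_*$;
- $R_0-R_1\le-\eta/2$ if $q_0,q_2\le q_*$;
- $R_0-R_i\le-cq_*+C\eta\le-cq_*/2$ for $i=1,2$ if $q_0\ge q_*$.

Take a start with $z_0z_1\ne0$, and suppose that $q_0<q_*$ forever. The first inequality and (11) give $z_2/z_1\to0$, so $z_2\to0$. The second then gives $z_1/z_0\to0$, so $q_0\to1$, a contradiction. Thus $q_0\ge q_*$ at some time, after which the third inequality and (21) give $q_0\to1$. This proves (a). ∎

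### 6.3 Proof of Theorem 3

The constant in (6) comes from the following inequality.

**Lemma A2.** For independent, symmetric, log-concave signal components of unit variance, any sigmoid and any unit vector $\mathbf z$,

$$\sum_{j=1}^mR_j\le\big(m+\tfrac12\big)H(0).$$

**Proof.** By continuity we may assume that all $z_j\ne0$. By convolving $g$ with a narrow Gaussian, we may assume that $g''$ is bounded and continuous. Write $x_j=A_jU$ as in (F1), so that $E\{A_j^2\}=3$. The function

$$h_j(a)=E\Big\{g'\Big(z_ja+\sum_{i\ne0,j}z_ix_i\Big)\Big\}$$

is even and nonincreasing in $|a|$.

Let $U^*$ be independent of everything else, with density $\frac34(1-a^2)$ on $[-1,1]$. Integration by parts gives $E\{U\phi(U)\}=\frac13E\{\phi'(U^*)\}$, an instance of the zero-bias identity (Goldstein and Reinert, 1997). Apply it to $R_j=E\{x_jg(y)\}/z_j$. By symmetric unimodality, removing the independent shift $z_0x_0$ can only increase the resulting expectation of $g'$. Therefore

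$$R_j\le E\{\tfrac13A_j^2h_j(A_jU^*)\}\le E\{h_j(A_jU^*)\}.$$

The second inequality holds because $A_j^2$ is increasing and $h_j(A_jU^*)$ is nonincreasing in $A_j$.

The density of $U^*$ is at most $3/2$ times that of $U$, and $h_j(A_ja)-h_j(A_j)\ge0$ for $|a|\le1$. Hence

$$R_j\le\tfrac32E\{h_j(x_j)\}-\tfrac12E\{h_j(A_j)\}=H(0)-\tfrac12E\{z_jx_jg''(S)\}.$$

The equality uses the identity $E\{U\phi'(U)\}=\phi(1)-E\{\phi(U)\}$, valid for even $\phi$. Summing gives $\sum R_j\le mH(0)-\frac12E\{Sg''(S)\}$.

The variable $S$ is also symmetric unimodal, say $S=AU$. The same identity gives $-E\{Sg''(S)\}=H(0)-E\{g'(A)\}\le H(0)$. ∎

Define

$$\Pi=\sqrt m\,|z_1\cdots z_m|^{1/m}\le1,\qquad \Omega=\{|z_0|<\delta\Pi^\kappa\}.$$

Suppose that $\kappa>1$ and $0<\delta\le1/2$ are chosen so that, for every sigmoid,

$$R_0\ge\kappa\Big(1+\frac1{2m}\Big)H(0)\quad\text{in }\Omega. \tag{24}$$

By (11), no nonzero coordinate vanishes in finite time, and starts with $z_0=0$ keep $z_0=0$. For the other starts, (11), Lemma A2 and (24) give, in $\Omega$,

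$$\frac d{dt}\log\frac{|z_0|}{\Pi^\kappa}=-(\kappa-1)\lambda-R_0+\frac\kappa m\sum_{j=1}^mR_j\le-(\kappa-1)\lambda.$$

So $\Omega$ is forward invariant, and (7) holds with $\alpha=\kappa-1$. It remains to arrange (24) and (8).

*The case $m\varepsilon<10$.* Here (8) is trivial for large $C$. For a sigmoid, $H(0)\ge c\,g(b)\ge cbN$. Lemma A1(ii) and (12) then give $R_0\ge vH(0)(1-C\delta\mu)$ in $\Omega$. By (6), inequality (24) holds for $\kappa$ close to one and small $\delta$.

*The case $m\varepsilon\ge10$.* Take $\kappa=m/(m-2)\le2$. At a point of $\Omega$, order the coordinates so that $z_1^2\ge\dots\ge z_m^2$, and split the sum $S$ into three groups according to the index modulo 3. By the inequality of arithmetic and geometric means, each group has variance at least

$$\tau^2=\frac13\sum_{j\ge3}z_j^2\ge\frac{m-2}3\Big(\frac{\Pi^2}m\Big)^\kappa\ge c\,\Pi^{2\kappa}.$$

Add an independent variable $rU$, with $r>0$, to the first group. Let $\pi_1,\pi_2,\pi_3$ be the three densities, and let $\tau_1$ be the standard deviation of the first, which is the largest. The total variation of $\pi_i$ is $2\pi_i(0)$. By (F2), the even density $\pi=\pi_1*\pi_2*\pi_3$ satisfies

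$$\|\pi''\|_\infty\le4\pi_1(0)\pi_2(0)\pi_3(0)\le\frac{C}{\tau_1\tau^2},\qquad \pi(0)\ge\frac c{\tau_1}.$$

Thus $\pi(a)\ge\pi(0)(1-Ca^2/\tau^2)$.

Now $2r\pi(a)=\Pr(|S+a|\le r)$, and $g'$ is a nonnegative mixture of a constant and indicators of intervals $[-r,r]$. Hence $H(a)\ge H(0)(1-Ca^2/\tau^2)$, and (12) gives $R_0\ge vH(0)(1-C\delta^2\mu^2)$ in $\Omega$. Choosing $\delta^2=c\varepsilon/\mu^2$ with small $c$, we obtain

$$\frac{R_0}{H(0)}\ge v\Big(1-\frac\varepsilon2\Big)=\frac{v+1}2\ge1+\frac5m\ge\kappa\Big(1+\frac1{2m}\Big),$$

which is (24).

To prove (8), write a random start as $\mathbf G/\|\mathbf G\|$, with $\mathbf G$ standard normal in $\mathbb R^{m+1}$. Markov's inequality gives, for a small universal $\theta>0$,

$$\Pr(\|\mathbf G\|^2>16m)\le2^{(m+1)/2}e^{-4m}\le e^{-m},$$

$$\Pr(|G_1\cdots G_m|<\theta^m)\le\big(\theta^{1/2}E\{|G|^{-1/2}\}\big)^m\le e^{-m}.$$

Outside these events $\Pi\ge\theta/4$. The complement of $\Omega$ therefore has measure at most $2e^{-m}+\sigma(|z_0|\ge\delta\theta^2/16)$, and (10) gives (8). ∎

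### 6.4 Proof of Theorem 4

Put $r=\sqrt{2/p}$. For $0\le\theta\le1$ and $y\ge0$ we have $g(\theta y)\ge\theta g(y)\ge\theta\tanh y$. By (F2), both $E\{Sg(S)\}$ and $E\{f(S)\}$ are therefore at least $c\|\mathbf u\|^2$.

The function $f$ is even, convex and 1-Lipschitz, and $1-|z_0|\le\|\mathbf u\|^2$. Jensen's inequality gives, for $p\le1/2$,

$$J(\mathbf z)-J(\mathbf e_0)\ge(1-p)E\{f(S)\}+p[f(z_0r)-f(r)]\ge(c-\sqrt{2p})\|\mathbf u\|^2.$$

This proves the first assertion. The upper bound on the probability is Theorem 1 with $\varepsilon=1/2$, $\mu=r$ and $L\le3$.

For the lower bound we use a cap argument of the kind in (Zhu et al, 2018). Since $g$ is increasing and $E\{S\}=0$, we have $E\{Sg(S+a)\}\ge0$ for every $a$. Hence $E\{Sg(y)\}\ge c\|\mathbf u\|^2$, while $|E\{x_0g(y)\}|\le\sqrt{2p}$. By (3),

$$\frac12\frac d{dt}\|\mathbf u\|^2=-z_0^2E\{Sg(y)\}+z_0\|\mathbf u\|^2E\{x_0g(y)\}\le-|z_0|\,\|\mathbf u\|^2\big(c|z_0|-\sqrt{2p}\big).$$

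Every start with $|z_0|>C\sqrt p$ thus converges to $\pm\mathbf e_0$, and (10) completes the proof. ∎

## 7 References

S. Dharmadhikari and K. Joag-Dev (1988), *Unimodality, Convexity, and Applications.* Academic Press, Boston.

P. Diaconis and D. Freedman (1984), "Asymptotics of graphical projection pursuit". *Annals of Statistics* **12**, 793–815.

P. Giampouras, B. D. Haeffele, and R. Vidal (2022), "Implicit bias of projected subgradient method gives provable robust recovery of subspaces of unknown codimension". arXiv:2201.09079.

L. Goldstein and G. Reinert (1997), "Stein's method and the zero bias transformation with application to simple random sampling". *Annals of Applied Probability* **7**, 935–952.

M. Hardt and A. Moitra (2013), "Algorithms and hardness for robust subspace recovery". *Proc. COLT*; arXiv:1211.1041.

A. K. H. Kim and R. J. Samworth (2016), "Global rates of convergence in log-concave density estimation". *Annals of Statistics* **44**, 2756–2779; arXiv:1404.2298.

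B. Klartag and J. Lehec (2025), "Thin-shell bounds via parallel coupling". arXiv:2507.15495.

G. Lerman, K. Li, T. Maunu, and T. Zhang (2025), "Global convergence of iteratively reweighted least squares for robust subspace recovery". arXiv:2506.20533.

G. Lerman and T. Zhang (2014), "$\ell_p$-recovery of the most significant subspace among multiple subspaces with outliers". *Constructive Approximation* **40**, 329–385.

T. Maunu, T. Zhang, and G. Lerman (2019), "A well-tempered landscape for non-convex robust subspace recovery". *J. of Machine Learning Research* **20**; arXiv:1706.03896.

A. Mousavi-Hosseini, D. Wu, T. Suzuki, and M. A. Erdogdu (2023), "Gradient-based feature learning under structured data". arXiv:2309.03843.

E. Oja and L. Wang (1996), "Neural fitting: robustness by anti-Hebbian learning". *Neurocomputing* **12**, 155–170.

A. Rantzer (2001), "A dual to Lyapunov's stability theorem". *Systems & Control Letters* **42**, 161–168.

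M. Rattray and G. Basalyga (2002), "Scaling laws and local minima in Hebbian ICA". *Advances in Neural Information Processing Systems* **14**.

L. Xu, E. Oja, and C. Y. Suen (1992), "Modified Hebbian learning for curve and surface fitting". *Neural Networks* **5**, 441–457.

Z. Zhu, Y. Wang, D. P. Robinson, D. Q. Naiman, R. Vidal, and M. C. Tsakiris (2018), "Dual principal component pursuit: probability analysis and efficient algorithms". arXiv:1812.09924.
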